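\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{hyp}{Assumption}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\essinf}{ess\,inf}
\DeclareMathOperator{\esssup}{ess\,sup}

\title{Doubly Robust First-Differences?\\ \large A Lower Bound and a Generic Overlap Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a two-period panel with a bounded treatment and linear heterogeneous effects, the treatment change $\Delta D$ may be random unconditionally, with effects drifting equally for all units, or random given the baseline treatment $D_1$. Can one estimator recover the average period-two effect in both cases? For any known treatment distribution, we find the minimax risk under second-moment bounds, up to universal constants. For positive $C^1$ densities under which the endpoints of $\Delta D$'s support have nonzero slopes in $D_1$, there is a sharp threshold, valid on an open and dense set of densities. If an interval of changes is possible from every baseline, one weighted average of outcome changes is unbiased in both cases. Otherwise no estimator is consistent in both, and on a nonempty open set of densities, the same data can come from effects that are all negative or all positive.
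\end{abstract}

\section{Introduction}

Suppose that a researcher has two periods of data, and thinks that the change in treatment $\Delta D$ is as good as random. Arga\~naraz, de Chaisemartin and Lei (2024), hereafter ACL, warn her that the first-difference (FD) regression of $\Delta Y$ on $\Delta D$ can be biased when effects vary over time and $\Delta D$ is correlated with the baseline treatment $D_1$. Their remedy, controlling for $E(\Delta D|D_1)$, is valid if $\Delta D$ is random \emph{given} $D_1$. As they point out, this assumption and the unconditional one are not nested. The researcher is thus asked to trade one assumption for another. We determine when ACL's remedy can be improved into one that is valid under both.

To see what this takes, write their model as
\begin{equation}\label{eq:model}
\Delta Y=U+S_2\,\Delta D+(S_2-S_1)D_1,
\end{equation}
where $U$ is a unit's untreated trend and $S_t$ is its treatment effect at $t$. Say that $h(\Delta D)$ is a \emph{balancing instrument} if it is square integrable and
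\begin{equation}\label{eq:bal}
E(h(\Delta D)|D_1)=0,\qquad E(h(\Delta D)\Delta D|D_1)=1.
\end{equation}
Then $E(h(\Delta D)\Delta Y)=E(S_2)$ under conditional randomization. Because $h$ depends on $\Delta D$ alone, the same holds under unconditional randomization, provided $S_2-S_1$ is common to all units. But \eqref{eq:bal} asks one function of $\Delta D$ to satisfy two equations at every value of $D_1$. This may be impossible, and a nonlinear estimator, or one that first tests which assumption holds, might then do better.

Our first result is that it cannot. Call the distribution of $(D_1,\Delta D)$ the \emph{design}. For every known bounded design, under second-moment bounds, averages of $h(\Delta D)\Delta Y$ are minimax over the union of the two models, up to a universal constant. The minimax risk decreases at the parametric rate if and only if a balancing instrument exists. We also characterize the bounded designs where no estimand, linear or not, is weakly causal under both assumptions.

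Our main result relates these conditions to the support of the treatment. Suppose that, given $D_1=z$, $\Delta D$ ranges over $[L(z),H(z)]$, that $L'$ and $H'$ never vanish, and that the design has a $C^1$ density, positive up to the boundary. Let $\Lambda=\min H-\max L$. On an open and dense set of such densities:
\begin{itemize}
\item if $\Lambda>0$, a bounded balancing instrument exists, so the researcher need not choose;
\item if $\Lambda\le 0$, no function of the data's distribution equals $E(S_2)$ under both assumptions, even if $S_1=S_2$.
\end{itemize}
When $\Lambda\le0$, there is also a nonempty open set of densities where the same data come from an unconditionally randomized model in which every effect is $-1$, and from a conditionally randomized model in which every effect is at least $1$.

The condition $\Lambda>0$ says that some interval of changes is possible from every baseline. With $S_1=S_2$, neither assumption needs this overlap on its own, because the model is linear. Only their union does. Overlap also requires $D_2$ to have a strictly wider range than $D_1$. Among the designs above, those with the same support at both dates therefore fall on the negative side.

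\subsection*{An example}

Let $D_1$ and $D_2$ be independent and uniform on $[0,1]$ and $[0,\ell]$, so that $\Lambda=\ell-1$. If $\ell>1$,
\[
h(x)=\frac{12\ell}{(\ell-1)^3}\Big(x-\frac{\ell-1}{2}\Big)1\{0\le x\le \ell-1\}
\]
satisfies \eqref{eq:bal}. Using it amounts to running the FD regression on units whose change was possible from any baseline. If $\ell=1$, then $E(2D_1-1+\Delta D|\Delta D)=0$. A trend $2D_1-1$ exactly hides a unit effect from any regression on $\Delta D$, and Theorem \ref{thm:sign} below turns this into a sign reversal. Both calculations use uniformity. With other densities, trimming does not generally achieve balance, and one cannot reweight by a function of $D_1$ without losing validity under unconditional randomization. Theorem \ref{thm:main} shows that the threshold $\ell=1$ nevertheless holds generically.

\subsection*{Related literature}

Besides ACL, the closest paper is Huber (2026). He shows that using treatment changes and controlling for the lagged treatment are equivalent under a random-walk restriction. Without it, he gives an example where controlling for the baseline creates a bias. He also proves a double-robustness property of the FD regression, for another pair of assumptions and with an effect that is constant across periods. Arkhangelsky and Imbens (2022) and Arkhangelsky et al.\ (2024) construct panel weights that are valid under either an outcome model or an assignment model. We take from them the idea of imposing two sets of constraints on one set of weights. To our knowledge, neither a lower bound over all estimators nor an existence threshold has been given for the union of ACL's two assumptions.

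Several of our tools are standard. Relating minimax risk to a modulus of continuity follows Donoho (1994). Lemma \ref{lem:rep} leads to a nonparametric instrumental-variable equation, for which \eqref{eq:bal} is the range condition of Severini and Tripathi (2012), and Section \ref{sec:est} uses a debiased moment of the kind studied by Bennett et al.\ (2022). Hoderlein, Holzmann and Meister (2017) prove non-identification in another random-coefficient model by perturbing the coefficients' density in a way that leaves the data unchanged, and our constructions are in that spirit. What we add is the reduction of the union model to that equation, with all independence restrictions holding exactly, together with the sign reversals and the threshold.

\section{Set-up}

\paragraph{Data and model.} Let $X=\Delta D=D_2-D_1$, $\Delta Y=Y_2-Y_1$, $U=Y_2(0)-Y_1(0)$ and $\Delta S=S_2-S_1$. We maintain the next two assumptions throughout.

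\begin{hyp}\label{a:iid}
One observes $G$ i.i.d.\ copies of $(Y_1,Y_2,D_1,D_2)$. The treatment is bounded, and its units are chosen so that $|D_1|\le1$ and $|X|\le1$.
\end{hyp}

\begin{hyp}\label{a:lin}
$Y_t=Y_t(0)+S_tD_t$ for $t=1,2$, where $S_t$ is the unit's random treatment effect.
\end{hyp}

This yields \eqref{eq:model}. The target is $\theta=E(S_2)$.

\paragraph{Identifying assumptions.}

\begin{hyp}[unconditional randomization]\label{a:unc}
$X\indep(U,S_1,S_2)$, and $\Delta S$ is a constant.
\end{hyp}

\begin{hyp}[conditional randomization]\label{a:con}
$X\indep(U,S_1,S_2)\,|\,D_1$.
\end{hyp}

The independence conditions are ACL's Assumptions 3 and 5. A constant $\Delta S$ covers their introductory model, where $S_1$ and $S_2$ are numbers. It also covers heterogeneous effects with $S_1=S_2$, where the FD regression identifies $\theta$. All our counterexamples have $S_1=S_2$, so our negative results do not depend on how the drift is restricted.

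Fix a design. Let $\M$ be the set of data generating processes (DGPs) with that design that satisfy Assumption \ref{a:unc} \emph{or} Assumption \ref{a:con}, and where $U$, $S_1$ and $S_2$ have bounded second moments given $(D_1,X)$. Let $\M_1$ be the subset where these three conditional moments are at most one. Nothing restricts $Y_1(0)$. In our constructions we set $Y_1(0)=-S_1D_1$, so that $Y_1=0$ and the data reduce to $(\Delta Y,D_1,X)$.

\paragraph{Null pairs.} For bounded functions $a$ and $b$, let
\[
T(a,b)(x)=E\big(a(D_1)+b(D_1)X\,\big|\,X=x\big).
\]
Call $(a,b)$ a \emph{null pair} if $T(a,b)(X)=0$ almost surely. We write $\|\cdot\|_2$ for the $L^2$ norm under the distribution of $X$.

\begin{lem}\label{lem:rep}
For each DGP in $\M$ there are bounded $a^*,b^*$ such that $E(\Delta Y|X)=T(a^*,b^*)(X)$ and $\theta=E(b^*(D_1))$. In $\M_1$, $|a^*|\le3$ and $|b^*|\le1$.
\end{lem}
\textbf{Proof}\\
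Under Assumption \ref{a:unc}, take $a^*(z)=E(U)+z\Delta S$ and $b^*=E(S_2)$. Under Assumption \ref{a:con}, take $a^*(D_1)=E(U+D_1\Delta S|D_1)$ and $b^*(D_1)=E(S_2|D_1)$. The claims follow from \eqref{eq:model}. \textbf{QED.}

\medskip
Consequently, for any $h\in L^2$ and any DGP in $\M$,
\begin{equation}\label{eq:bias}
E(h(X)\Delta Y)-\theta=E\big[a^*(D_1)E(h(X)|D_1)\big]+E\big[b^*(D_1)\{E(h(X)X|D_1)-1\}\big],
\end{equation}
which is zero if $h$ is balancing.

\section{No estimator can do much better than balancing.}

\subsection{A lower bound for the average effect}

Let
\begin{align*}
R_G&=\inf_{\widehat\theta}\ \sup_{\M_1}E|\widehat\theta-\theta|,\\
\omega(\delta)&=\sup\big\{E(b(D_1)):\ |a|\le1,\ |b|\le1,\ \|T(a,b)\|_2\le\delta\big\}.
\end{align*}
The infimum is over all estimators, which may use the design. Lower bounds on $R_G$ therefore also hold when the design is unknown.

\begin{thm}\label{thm:risk}
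Under Assumptions \ref{a:iid} and \ref{a:lin}, the following holds for every design.
\begin{enumerate}
\item For all $G\geq1$,
\[
\tfrac1{80}\,\omega(G^{-1/2})\le R_G\le4\,\omega(G^{-1/2}).
\]
The upper bound holds with the infimum restricted to $\widehat\theta_h=G^{-1}\sum_gh(X_g)\Delta Y_g$, $h\in L^2$.
\item $\theta$ is identified in $\M$ if and only if $E(b(D_1))=0$ for every null pair. Otherwise $\inf_GR_G>0$, and two DGPs in $\M_1$ with $S_1=S_2$, one satisfying Assumption \ref{a:unc} and one Assumption \ref{a:con}, have the same data distribution and different $\theta$.
\item $R_G=O(G^{-1/2})$ if and only if a balancing instrument exists.
\end{enumerate}
\end{thm}
\textbf{Proof}\\
\emph{Duality.} Let $B(h)=E|E(h(X)|D_1)|+E|E(h(X)X|D_1)-1|$, and let $K$ be the set of pairs with $|a|,|b|\le1$. Then
\[
B(h)+\delta\|h\|_2=\sup_{(a,b)\in K}\big\{E(b(D_1))-E[h(X)T(a,b)(X)]+\delta\|h\|_2\big\}.
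\]
$K$ is convex and weakly compact in $L^2(D_1)^2$. The expression in braces is affine and weakly continuous in $(a,b)$, and convex and continuous in $h$. Its infimum over $h$ is $E(b(D_1))$ if $\|T(a,b)\|_2\le\delta$, and $-\infty$ otherwise. By the minimax theorem (Sion, 1958),
\begin{equation}\label{eq:dual}
\inf_{h\in L^2}\{B(h)+\delta\|h\|_2\}=\omega(\delta).
\end{equation}

\emph{Upper bound.} In $\M_1$, the absolute bias of $\widehat\theta_h$ is at most $3B(h)$ by \eqref{eq:bias}. By \eqref{eq:model}, $E((\Delta Y)^2|D_1,X)\le16$, so its standard deviation is at most $4\|h\|_2/\sqrt G$. Now apply \eqref{eq:dual}.

\emph{Lower bound.} Take $(a,b)\in K$ such that $\rho=T(a,b)$ satisfies $\|\rho\|_2^2\le1/G$. Note that $|\rho|\le2$. Let $\psi(u,s)=(1-u^2)(1-s^2)$ on $[-1,1]^2$, with partial derivatives $\psi_u$ and $\psi_s$, and let $\epsilon=1/64$. Set $S_1=S_2=S$, and consider three densities on $[-1,1]^2$ for $(U,S)$ given $(D_1,X)=(z,x)$:
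\begin{align*}
f_C&=\tfrac14-\epsilon\{a(z)\psi_u+b(z)\psi_s\},\\
\widetilde f&=\tfrac14-\epsilon\{a(z)+b(z)x\}\psi_u,\\
f_U&=\tfrac14-\epsilon\{a(z)+b(z)x-\rho(x)\}\psi_u.
\end{align*}
They integrate to one, since $\psi$ vanishes on the boundary. They are at least $1/8$, since $|\psi_u|,|\psi_s|\le2$.

As $f_C$ does not depend on $x$, it satisfies Assumption \ref{a:con}. Integrating by parts, its average effect is $\epsilon E(b(D_1))\iint\psi=E(b(D_1))/36$. The average of $f_U$ over $D_1$ given $X=x$ is $1/4$. Hence $f_U$ satisfies Assumption \ref{a:unc}, with average effect zero. Both DGPs are in $\M_1$.

For any $C^1$ function $F$,
\[
\iint F(u+sx)\psi_s=-x\iint F'(u+sx)\psi=x\iint F(u+sx)\psi_u.
\]
Since $\Delta Y=U+SX$, $f_C$ and $\widetilde f$ generate the same data distribution. The $\chi^2$ divergence of the law of $(U,S,D_1,X)$ under $\widetilde f$ from its law under $f_U$ is at most
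\[
8\epsilon^2\|\rho\|_2^2\iint\psi_u^2\le\frac{8}{64^2G}\cdot\frac{128}{45}<\frac1{128\,G}.
\]
The Kullback--Leibler divergence between the samples generated by $f_C$ and $f_U$ is thus at most $1/128$. By Pinsker's inequality, their total variation distance is at most $1/16$. The sum of any estimator's risks at these two DGPs is then at least $\frac{15}{16}\cdot\frac1{36}|E(b(D_1))|$, so one of them is at least $|E(b(D_1))|/80$. This proves Point 1.

\emph{Point 2.} If two DGPs in $\M$ have the same data distribution, their pairs in Lemma \ref{lem:rep} differ by a null pair. This gives the ``if'' part. Conversely, rescale a null pair with $E(b(D_1))\ne0$ so that it lies in $K$ and $E(b(D_1))>0$. Then $\omega(0)>0$. Moreover $\rho=0$, so $\widetilde f=f_U$, and $f_C$ and $f_U$ generate the same data.

\emph{Point 3.} If $B(h)=0$, \eqref{eq:dual} gives $\omega(\delta)\le\delta\|h\|_2$. Conversely, if $R_G=O(G^{-1/2})$, Point 1 and \eqref{eq:dual} give a sequence $h_G$, bounded in $L^2$, with $B(h_G)\to0$. As $B$ is convex and continuous, any weak limit point $h$ has $B(h)=0$. \textbf{QED.}

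\subsection{Weak causality and sign reversals}

ACL ask for less than $\theta$. Following Blandhol et al.\ (2022), they accept any convex combination of effects. Let an \emph{estimand} be any real function of the data distribution. Call it \emph{weakly causal in $\M$} if, at every DGP in $\M$, it lies in the smallest closed interval that almost surely contains $E(S_1|D_1,D_2)$ and $E(S_2|D_1,D_2)$. Call a null pair \emph{positive} if $\essinf b(D_1)>0$.

\begin{thm}\label{thm:sign}
Under Assumptions \ref{a:iid} and \ref{a:lin}, the following holds for every design.
\begin{enumerate}
\item If there is no positive null pair, some estimand is weakly causal in $\M$.
\item If there is a positive null pair, no estimand is weakly causal in $\M$. Two DGPs in $\M$ then have the same data distribution, where one satisfies Assumption \ref{a:unc} with $S_1=S_2=-1$, and the other satisfies Assumption \ref{a:con} with $S_1=S_2$ and $E(S_2|D_1,D_2)\ge1$.
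\item Suppose in addition that for some $C$ and all $k\ge1$, there are $a_k,b_k$ with $|a_k|,|b_k|\le Ck$ and $T(a_k,b_k)(X)=X^k$. Then the second DGP can be chosen with $S_1=S_2\ge1$ almost surely.
\end{enumerate}
\end{thm}
\textbf{Proof}\\
\emph{Point 1.} Let $\tau$ be the supremum of $\essinf b$ over bounded pairs with $T(a,b)(X)=E(\Delta Y|X)$. It is an estimand, and $\tau\ge\essinf b^*$. For any such pair, $(a-a^*,b-b^*)$ is null, hence not positive, so $\essinf b\le\esssup b^*$. Therefore $\essinf b^*\le\tau\le\esssup b^*$. As $b^*$ is either $E(S_2)$ or $E(S_2|D_1,D_2)$, $\tau$ is weakly causal.

\emph{A common construction.} Rescale the positive null pair so that $0<c\le b\le1/2$. Let $\phi(u)=1/(4\sigma\cosh^2(u/2\sigma))$ be a logistic density, with $\sigma\ge1$ so large that $|a|\le c\sigma/2$. Since $|\phi'|\le\phi/\sigma$, we have $b\phi-a\phi'\ge c\phi/2$.

Let $\eta\ge0$. Suppose that $\alpha_0(z,u)\geq0$ and $\alpha_1(z,u)\ge0$ satisfy $\int(\alpha_0+\alpha_1)du=1$, that $\alpha_0$, $\alpha_1$ and $|\partial_u\alpha_0|$ are bounded by a multiple of $\phi(u)$, and that for almost all $x$ and all $u$,
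\begin{equation}\label{eq:match}
T\big((\alpha_0+\alpha_1)(\cdot,u),\ \partial_u\alpha_0(\cdot,u)\big)(x)=\phi(u+\eta x)+x\phi'(u+\eta x).
\end{equation}
Set $S_1=S_2=S$. Given $(D_1,X)=(z,x)$, let $(U,S)$ have the law
\[
\alpha_0(z,u)\,du\,\delta_0(ds)+\alpha_1(z,u)\,du\,e^{-s}1\{s>0\}ds,
\]
where $\delta_0$ is a point mass at zero. This DGP is in $\M$, satisfies Assumption \ref{a:con}, and has $S\ge0$. With hats denoting Fourier transforms in $u$,
\[
E(e^{it\Delta Y}|D_1,X)=\frac{\widehat\alpha_0(D_1,t)+\widehat\alpha_1(D_1,t)-itX\widehat\alpha_0(D_1,t)}{1-itX}.
\]
By the Fourier transform of \eqref{eq:match}, the numerator has mean $(1-itX)e^{-it\eta X}\widehat\phi(t)$ given $X$. Hence $U'=\Delta Y+\eta X$ is independent of $X$. The DGP with trend $U'$ and constant effect $-\eta$ is in $\M$, satisfies Assumption \ref{a:unc}, and generates the same data. These properties survive if, in both DGPs, we add a constant to all effects or rescale the outcome.

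\emph{Point 2.} Take $\eta=0$, $\alpha_0=(1-b)\phi$ and $\alpha_1=b\phi-a\phi'$. The left side of \eqref{eq:match} is $\phi+x\phi'-\phi'T(a,b)=\phi+x\phi'$, as required. One DGP has effect zero, and the other has $E(S|D_1,X)=b(D_1)\ge c$. Subtract $c/2$ from the effects and multiply the outcome by $2/c$.

\emph{Point 3.} For complex $|w|\le1$, $|\phi(u+w)|\le e\cos^{-2}(1/2)\,\phi(u)\le4\phi(u)$. Cauchy's estimate gives $|\phi^{(k)}|\le4\,k!\,\phi$. For $0<\eta\le1/2$, define
\[
(P,Q)(z,u)=\sum_{k\ge1}\frac{\eta^k}{k!}\Big\{\phi^{(k-1)}(u)\,(a_k,b_k)(z)+\phi^{(k)}(u)\,(a_{k+1},b_{k+1})(z)\Big\}.
\]
The series can be differentiated termwise in $u$. Moreover $|P|$, $|Q|$, $|\partial_uP|$ and $|\partial_uQ|$ are at most $C'\eta\phi$, with $C'$ not depending on $\eta$. Summing the Taylor series of $\phi$ and $\phi'$,
\[
T(\partial_uP,\partial_uQ)(x)=\phi(u+\eta x)-\phi(u)+x\{\phi'(u+\eta x)-\phi'(u)\}.
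\]
Therefore $\alpha_0=(1-b)\phi+Q$ and $\alpha_1=b\phi-a\phi'+\partial_uP-Q$ satisfy \eqref{eq:match}. Their sum integrates to one, and both are nonnegative for small $\eta>0$. One DGP now has effect $-\eta$, and the other has $S\ge0$. Add $\eta/2$ to the effects and multiply the outcome by $2/\eta$. \textbf{QED.}

\medskip
Under Point 3, no estimand is a convex combination of effects under both assumptions, even with weights that depend on unobservables.

\paragraph{Autoregressive treatments.} Suppose that $D_2=\lambda_0+\lambda_1D_1+\varepsilon$, with $\varepsilon\indep D_1$. Let $D_1$ and $\varepsilon$ be supported on intervals of lengths $\ell_1$ and $\ell_\varepsilon$, with densities bounded above and away from zero there. If $\ell_\varepsilon\le|1-\lambda_1|\ell_1$, no estimand is weakly causal in $\M$.

To see this, write $X=Z+\varepsilon$ with $Z=\lambda_0+(\lambda_1-1)D_1$. Choose $t$ so that the support of $t+\varepsilon$ lies in that of $Z$, and let $b=f_\varepsilon(Z-t)/f_Z(Z)$ and $a=(t-2Z)b$. If $\varepsilon'$ is an independent copy of $\varepsilon$, then for every bounded $F$,
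\[
E[(a+bX)F(X)]=E[(\varepsilon-\varepsilon')F(t+\varepsilon+\varepsilon')]=0.
\]
So $(a,b)$ is null. Finitely many such translates cover the support of $Z$, and the sum of their pairs is positive.

\section{Overlap is the generic threshold.}

\subsection{Identification}

\begin{hyp}\label{a:des}
The support of $(D_1,X)$ is $\Omega=\{(z,x):z\in I,\ L(z)\le x\le H(z)\}$, where $I=[z_0,z_1]$, $z_0<z_1$, $L<H$ are $C^1$, and $L'$ and $H'$ never vanish. The design has a density $p$ that is positive on $\Omega$ and is the restriction to $\Omega$ of a $C^1$ function.
\end{hyp}

Fix $\Omega$. Let $\mathcal P$ be the set of such densities, with the $C^1(\Omega)$ norm, and let $p_0$ be the uniform one. Call $p$ \emph{separable} if $p(z,x)=f(z)k(x)$ on $\Omega$, with $f$ and $k$ positive and $C^1$. These are the designs where $X$ depends on $D_1$ only through its support, as in a truncated random walk.

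Recall that $\Lambda=\min H-\max L$. If $(D_1,D_2)$ is supported on a rectangle, $\Lambda$ is the length of $D_2$'s range minus that of $D_1$'s. In the autoregression above, $\Lambda=\ell_\varepsilon-|1-\lambda_1|\ell_1$. In general, $\Lambda>0$ implies that $D_2$'s support contains $I+[\max L,\min H]$, so it is longer than $I$.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{a:iid}, \ref{a:lin} and \ref{a:des} hold. There is an open and dense set $\mathcal G\subset\mathcal P$, containing all separable densities, with the following properties.
\begin{enumerate}
\item For every $p\in\mathcal P$, $(1-t)p+tp_0\in\mathcal G$ for all but finitely many $t\in[0,1]$.
\item If $\Lambda>0$, every $p\in\mathcal G$ has a bounded balancing instrument $h$. Thus $E(h(X)\Delta Y)=\theta$ throughout $\M$, and $R_G=O(G^{-1/2})$.
\item If $\Lambda\le0$, then for every $p\in\mathcal G$, $\theta$ is not identified in $\M$, even if $S_1=S_2$, and $\inf_GR_G>0$.
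\item If $\Lambda\le0$, there is an open subset of $\mathcal G$, containing all separable densities, on which two DGPs in $\M$ have the same data distribution, where one satisfies Assumption \ref{a:unc} with $S_1=S_2=-1$, and the other satisfies Assumption \ref{a:con} with $S_1=S_2\ge1$ almost surely.
\end{enumerate}
\end{thm}

The idea is to count equations and unknowns at the boundary. Differentiating \eqref{eq:bal} in the baseline $z$ gives two equations whose leading terms involve $h(L(z))$ and $h(H(z))$. If $\Lambda>0$, each baseline has these two unknowns to itself, and the values of $h$ on $(\max L,\min H)$ are left over. If $\Lambda\le0$, every value of $X$ is a boundary value for some baseline. It is then the equation defining null pairs that has enough unknowns.

We use two facts about bounded operators between Banach spaces (Kato, 1976, Chapter IV, Theorems 5.26 and 5.31). A range of finite codimension is automatically closed, and real spaces are covered by complexification.
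\begin{itemize}
\item[(F1)] The sum of a surjective operator and a compact operator has a range of finite codimension.
\item[(F2)] If $A$ has a range of finite codimension and $A'$ is bounded, the codimension of the range of $A+tA'$ is the same for all sufficiently small $t\ne0$.
\end{itemize}
We also use a standard consequence of the open mapping theorem.
\begin{itemize}
\item[(F3)] If $A$ is surjective, there is a $C$ such that under any operator close enough to $A$, every $y$ has a preimage of norm at most $C\|y\|$.
\end{itemize}

\noindent\textbf{Proof of Theorem \ref{thm:main}}\\
Let $J=[\min L,\max H]$, and let $p_D$ and $p_X$ be the marginal densities. $\Lip$ denotes Lipschitz functions, with norm $\|f\|_\infty+\|f'\|_\infty$. $\Lip_0(J)$ is the subspace of those vanishing at both ends of $J$.

\medskip
\emph{Step 1: reduction.} In each of the two cases we define a bounded operator $A_p$, linear and norm-continuous in $p$, and show that
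\begin{itemize}
\item[(i)] its range has finite codimension for every $p\in\mathcal P$;
\item[(ii)] it is surjective if $p$ is separable.
\end{itemize}
Let $\mathcal G=\{p:A_p\text{ is surjective}\}$, which is open by (F3). Fix $p\in\mathcal P$, and let $n(t)$ be the codimension of the range at $(1-t)p+tp_0$. By (i) and (F2), $n$ is constant on a punctured neighborhood of each $t\in[0,1]$. As $[0,1]$ is compact and connected, $n$ is constant outside a finite set. By (ii) and (F3), $n=0$ near $t=1$. This proves Point 1, and density follows.

\medskip
\emph{Step 2: the case $\Lambda>0$.} Let $v(x)=(1,x)^\top$, and define $A_p:L^\infty(J)\to\Lip(I;\mathbb R^2)$ by
\begin{equation}\label{eq:A}
A_ph(z)=\int_{L(z)}^{H(z)}v(x)h(x)p(z,x)\,dx.
\end{equation}
Then $h$ is balancing if and only if $A_ph=(0,p_D)^\top$. As $p_D$ is Lipschitz, surjectivity yields Point 2, by \eqref{eq:bias} and Theorem \ref{thm:risk}.

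$L$ and $H$ are diffeomorphisms onto their images. Writing $L$ and $H$ for $L(z)$ and $H(z)$, we have for almost every $z$
\[
(A_ph)'(z)=H'p(z,H)\,h(H)\,v(H)-L'p(z,L)\,h(L)\,v(L)+\int_L^Hv(x)h(x)\partial_zp(z,x)\,dx.
\]
In particular $\|A_p\|\le C\|p\|_{C^1}$. Since $\Lambda>0$, $L(I)$ and $H(I)$ are disjoint, so $h\circ L$ and $h\circ H$ can be any two bounded functions. The vectors $v(L)$ and $v(H)$ have determinant $H-L$, and $H-L$, $p$, $|L'|$ and $|H'|$ are bounded away from zero. Hence the two boundary terms define a surjection onto $L^\infty(I;\mathbb R^2)$. The integral term maps the unit ball to a bounded equicontinuous family, so it is compact. By (F1), $h\mapsto(A_ph)'$ has a range of finite codimension. Differentiation has a two-dimensional kernel, so (i) follows.

For $p=p_0$ the integral term is zero. We can then match the derivative of any target by choosing $h$ on $L(I)\cup H(I)$. The values of $h$ on $(\max L,\min H)$ add a constant vector to $A_{p_0}h$, and any constant vector can be obtained. So $A_{p_0}$ is surjective. For separable $p$, $A_ph=(f/p_0)A_{p_0}(kh)$, which gives (ii).

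\medskip
\emph{Step 3: the case $\Lambda\le0$, property (i).} If $L'$ and $H'$ had opposite signs, $\max L$ and $\min H$ would be attained at the same end of $I$, and $\Lambda$ would be positive. Relabeling $z$ as $-z$ if needed, which does not affect the statements about $T$ proved below, we may assume that both are negative. Then
\[
H(z_1)\le L(z_0),\qquad J=L(I)\cup H(I).
\]
Given $X=x$, $D_1$ ranges over $[l(x),r(x)]$. Here $l=L^{-1}$ on $L(I)$ and $l=z_0$ elsewhere, while $r=H^{-1}$ on $H(I)$ and $r=z_1$ elsewhere. Define
\[
W_p(a,b)(x)=\int_{l(x)}^{r(x)}\{a(z)+b(z)x\}p(z,x)\,dz=p_X(x)\,T(a,b)(x).
\]
As $l=r$ at both ends of $J$, $W_p$ maps $L^\infty(I)^2$ to $\Lip_0(J)$. Let
\[
A_p(a,b)=\Big(W_p(a,b),\ \int_Ib\,p_D\Big)\in\Lip_0(J)\times\mathbb R.
\]
If $A_p$ is surjective, a preimage of $(0,1)$ is a null pair with $E(b(D_1))=1$. Theorem \ref{thm:risk} then yields Point 3.

For almost every $x$, writing $l$ and $r$ for $l(x)$ and $r(x)$,
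\begin{align*}
W_p(a,b)'(x)={}&1\{x\in H(I)\}\,r'\,p(r,x)\,(a+bH)(r)-1\{x\in L(I)\}\,l'\,p(l,x)\,(a+bL)(l)\\
&+\int_l^r\{bp+(a+bx)\partial_xp\}\,dz.
\end{align*}
Again $\|A_p\|\le C\|p\|_{C^1}$. The functions $a+bL$ and $a+bH$ can be any two bounded functions, and $L(I)\cup H(I)=J$. Hence the boundary terms define a surjection onto $L^\infty(J)$. The integral term is compact, as in Step 2. By (F1), and because differentiation is injective on $\Lip_0(J)$, $W_p$ has a range of finite codimension. So does $A_p$.

\medskip
\emph{Step 4: the case $\Lambda\le0$, property (ii).} It suffices to show that $W_p$ is surjective and that there is a positive null pair. For separable $p$, $W_p(a,b)=(k/p_0)W_{p_0}(fa,fb)$, so we may take $p=p_0$.

Given $\Phi,\Psi\in\Lip(I)$, let $F(z,x)=F_a(z)+xF_b(z)$ be the affine function of $x$ with $F(z,L(z))=\Phi(z)$ and $F(z,H(z))=\Psi(z)$. Then $a=F_a'$ and $b=F_b'$ are bounded, and
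\begin{equation}\label{eq:chord}
W_{p_0}(a,b)(x)/p_0=F(r(x),x)-F(l(x),x).
\end{equation}
Fix $x_0\in[H(z_1),L(z_0)]$. As $L<H$, we have $l(x_0)<r(x_0)$, so $p_X(x_0)>0$.

For surjectivity, take $M\in\Lip_0(J)$. After subtracting a multiple of $W_{p_0}(1,0)=p_X$, we may assume that $M(x_0)=0$. Let
\[
\Phi(z)=-M(L(z))1\{L(z)<x_0\},\qquad\Psi(z)=M(H(z))1\{H(z)>x_0\}.
\]
These are Lipschitz and vanish at $z_0$ and $z_1$, so $F(z_0,\cdot)=F(z_1,\cdot)=0$. The right side of \eqref{eq:chord} is then $M(x)1\{x>x_0\}+M(x)1\{x<x_0\}=M(x)$.

For the null pair, let $\chi(x)=\min(x-x_0,0)$, $\Phi=\chi\circ L$ and $\Psi=\chi\circ H$. By construction $F(l(x),x)=\chi(x)$ on $L(I)$. Off $L(I)$ we have $x>x_0$, and $F(z_0,x)=0=\chi(x)$. Likewise $F(r(x),x)=\chi(x)$ on $H(I)$. Off $H(I)$ we have $x<x_0$, and $F(z_1,x)=x-x_0=\chi(x)$. By \eqref{eq:chord}, $(a,b)$ is null. Moreover $F_b$ is $(x_0-L)/(H-L)$ truncated to $[0,1]$, so almost everywhere
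\[
b=\frac{|L'|(H-x_0)+|H'|(x_0-L)}{(H-L)^2}\,1\{L\le x_0\le H\}\ \ge\ c\,1\{L\le x_0\le H\}
\]
for some $c>0$. Let $x_0$ range over a finite grid of $[H(z_1),L(z_0)]$ that contains both endpoints and has mesh at most $\min(H-L)$. Each $[L(z),H(z)]$ meets that interval, and hence contains a grid point. The sum of the corresponding pairs is a positive null pair.

\medskip
\emph{Step 5: Point 4.} Let $\mathcal G_+$ be the set of $p\in\mathcal G$ that have a positive null pair. By Step 4 it contains the separable densities. It is open: if $(a,b)$ is such a pair for $p$ and $q$ is close to $p$, then $W_q(a,b)$ is small, and by (F3) a uniformly small correction makes $(a,b)$ null for $q$. For $p\in\mathcal G_+$, the function $x^kp_X(x)$ has norm $O(k)$ in $\Lip_0(J)$. By (F3), it equals $W_p(a_k,b_k)$ for a pair of supremum norm $O(k)$. Point 3 of Theorem \ref{thm:sign} applies. \textbf{QED.}

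\paragraph{Scope.} We do not claim that $\mathcal G=\mathcal P$. Assumption \ref{a:des} also excludes stayers, supports with a fixed endpoint for $X$, and densities that vanish at the boundary. Theorems \ref{thm:risk} and \ref{thm:sign} still cover all those designs when they are bounded. Our lower bounds apply to every procedure based on two periods, including those that start with a balancing test or a Hausman test. They do not address what further periods could reveal.

\subsection{Estimation}\label{sec:est}

The balancing instrument depends on $p$, which is usually unknown. Suppose that $\Omega$ is known and $\Lambda>0$, and let $A_p$ be as in \eqref{eq:A}. Write $T_p$ for $T$ under density $p$, and let $m(x)=E(\Delta Y|X=x)$. Split the sample into two halves.

\medskip\noindent\textbf{Step 1:} On the first half, compute a $C^1$ density estimator $\widehat p$. Let $\widehat m$ be the average of $\Delta Y$ within each of $\lceil G^{1/3}\rceil$ equal bins of $J$, and zero in empty bins.

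\medskip\noindent\textbf{Step 2:} With $\kappa_G=G^{-1/3}\log G$, let $\widehat h$ and $(\widehat a,\widehat b)$ be measurable choices that minimize, up to $1/G$,
\[
\|A_{\widehat p}h-(0,\widehat p_D)^\top\|_{\Lip}+G^{-1/5}\|h\|_\infty
\quad\text{and}\quad
\|\widehat m-T_{\widehat p}(a,b)\|_{L^2(\widehat p_X)}+\kappa_G\|(a,b)\|_\infty.
\]

\noindent\textbf{Step 3:} Let $\widehat\theta$ be the average, over the second half, of
\[
\widehat\xi=\widehat b(D_1)+\widehat h(X)\{\Delta Y-\widehat a(D_1)-\widehat b(D_1)X\}.
\]

\begin{thm}\label{thm:est}
Suppose that Assumptions \ref{a:iid}, \ref{a:lin} and \ref{a:des} hold with $\Omega$ known, $\Lambda>0$ and $p\in\mathcal G$. Suppose also that $\|\widehat p-p\|_\infty=O_P(G^{-1/3})$ and $\|\widehat p-p\|_{C^1}=O_P(G^{-1/5})$ on $\Omega$. Then $\widehat\theta-\theta=O_P(G^{-1/2})$ at every DGP in $\M$. If moreover $E|\Delta Y|^3<\infty$ and $V(\Delta Y|D_1,X)$ is bounded away from zero, $\widehat\theta-\theta$ divided by the usual standard error of the average in Step 3 is asymptotically standard normal.
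\end{thm}
\textbf{Proof}\\
First consider $\widehat m$. As $\Lambda>0$, the support of $D_1$ given $X=x$ is $\{z:L(z)\le x\}$ on $L(I)$, $\{z:H(z)\ge x\}$ on $H(I)$, and $I$ in between. Hence $p_X(x)$ is bounded above and below by positive multiples of the distance from $x$ to the ends of $J$. By Lemma \ref{lem:rep}, $m$ is bounded, and $mp_X$ and $p_X$ are Lipschitz, so $|m'|\le C/p_X$. With bins of width $w$, the $j$th bin from the nearer end has probability $O(jw^2)$, and $m$ varies by $O(1/j)$ on it. The squared approximation error is thus $O(w^2\log(1/w))$. Sampling error adds $O(1/G)$ per bin to $E\|\widehat m-m\|_2^2$. Therefore $\|\widehat m-m\|_2=o_P(\kappa_G)$.

Since $p$ is bounded away from zero, the $L^2(\widehat p_X)$ and $L^2(p_X)$ norms are within a factor two of each other with probability tending to one. Also,
\[
\|T_{\widehat p}(a,b)-T_p(a,b)\|_\infty\le O_P(G^{-1/3})\,\|(a,b)\|_\infty
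\]
uniformly in $(a,b)$. The second criterion in Step 2 is thus $O_P(\kappa_G)$ at $(a^*,b^*)$. It follows that $\|(\widehat a,\widehat b)\|_\infty=O_P(1)$ and $\|m-T_p(\widehat a,\widehat b)\|_2=O_P(\kappa_G)$.

Similarly, the first criterion is $O_P(G^{-1/5})$ at a bounded balancing instrument. Hence $\|\widehat h\|_\infty=O_P(1)$ and $\|A_p\widehat h-(0,p_D)^\top\|_{\Lip}=O_P(G^{-1/5})$. By (F3), there is a balancing instrument $\widetilde h$, depending on the first half, with $\|\widehat h-\widetilde h\|_\infty=O_P(G^{-1/5})$.

Now condition on the first half. By \eqref{eq:bal} and Lemma \ref{lem:rep}, $E[\widetilde h\,\{m-T_p(\widehat a,\widehat b)\}]=\theta-E(\widehat b(D_1))$. Thus
\[
E(\widehat\xi)-\theta=E\big[(\widehat h-\widetilde h)\{m-T_p(\widehat a,\widehat b)\}\big]=O_P(G^{-8/15}\log G)=o_P(G^{-1/2}).
\]
As $V(\widehat\xi)=O_P(1)$, the first claim follows. Under the additional conditions, $E|\widehat\xi|^3=O_P(1)$ and $V(\widehat\xi)\ge c\|\widehat h\|_2^2$ for some $c>0$. Moreover $\|\widehat h\|_2\ge1-o_P(1)$, because $\|\widetilde h\|_2\ge E(\widetilde h(X)X)=1$. These bounds make the ratio of the sample variance to $V(\widehat\xi)$ tend to one in probability. The Berry--Esseen theorem, applied conditionally, gives the second claim. \textbf{QED.}

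\medskip
The rates required of $\widehat p$ are slower than the usual uniform rates for a bivariate density with three bounded derivatives and for its gradient, $(\log G/G)^{3/8}$ and $(\log G/G)^{1/4}$. They must hold up to the boundary of $\Omega$, so $\widehat p$ needs a boundary correction.

\section{Conclusion}

In the linear two-period model, and for generic densities satisfying Assumption \ref{a:des}, one estimand recovers the average period-two effect under both Assumptions \ref{a:unc} and \ref{a:con} exactly when some interval of treatment changes is possible from every baseline. Without that overlap, the researcher has to argue for one assumption or bring other information.

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}
\item Arga\~naraz, F., C. de Chaisemartin, and Z. Lei (2024). Randomly assigned first-differences? arXiv:2411.03208.
\item Arkhangelsky, D. and G. W. Imbens (2022). Doubly robust identification for causal panel data models. \emph{The Econometrics Journal} 25(3).
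\item Arkhangelsky, D., G. W. Imbens, L. Lei, and X. Luo (2024). Design-robust two-way-fixed-effects regression for panel data. \emph{Quantitative Economics} 15(4).
\item Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara (2022). Inference on strongly identified functionals of weakly identified functions. arXiv:2208.08291.
\item Blandhol, C., J. Bonney, M. Mogstad, and A. Torgovitsky (2022). When is TSLS actually LATE? NBER working paper 29709.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{The Annals of Statistics} 22(1).
\item Hoderlein, S., H. Holzmann, and A. Meister (2017). The triangular model with random coefficients. \emph{Journal of Econometrics} 201(1).
\item Huber, M. (2026). When do treatment changes identify causal effects? arXiv:2606.02234, version of November 2026.
\item Kato, T. (1976). \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer.
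\item Severini, T. A. and G. Tripathi (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. \emph{Journal of Econometrics} 170(2).
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific Journal of Mathematics} 8(1).
\end{list}

\end{document}
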